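# Normal approximation of graph-theoretic dimension statistics for arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three statistics used by Brito, Quiroz and Yukich to identify intrinsic dimension are considered: the shared neighbor statistic $U_n^k$, the average reach $\bar r_{j,k}$, and the average squared degree $M_n$ of the minimum spanning tree. Berry–Esseen bounds are proved for samples from any atomless distribution on $\mathbb R^d$, with constants that do not depend on the distribution. When the variance has its natural order, the error is $O(n^{-1/2})$ for the first two statistics and $O(n^{-1/2}\log^3n)$ for $M_n$, which is optimal up to the logarithm. For every $m$-rectifiable distribution, and in particular for every density on an $m$-dimensional $C^1$ submanifold, the limiting means and variances are shown to depend only on $m$. This establishes the conjectured limit theory for $M_n$ on manifolds.

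*AMS subject classifications:* 60D05, 60F05, 62H99.

*Keywords:* Intrinsic dimension; Minimum spanning tree; Berry–Esseen bound; Rectifiable measure.

## 1. Introduction

Data recorded in $\mathbb R^d$ often lie on a set of much smaller dimension $m$. One way to find $m$ is to build a proximity graph on the sample and compare a statistic of that graph with its value on simulated data of known dimension. The comparison is justified when the limiting behavior of the statistic depends on the unknown distribution only through $m$.

Brito, Quiroz and Yukich [4], continuing [3], study three such statistics, $U_n^k$, $\bar r_{j,k}$ and $M_n$. Their Theorem 1, which builds on Penrose and Yukich [20], gives a law of large numbers, variance asymptotics and a central limit theorem for $U_n^k$, and likewise for $\bar r_{j,k}$. The density must be almost everywhere continuous, and bounded away from zero and infinity, on a compact $C^1$ submanifold with boundary. For the spanning tree statistic $M_n$ they obtain a central limit theorem for uniform data in a cube, and conjecture that their Theorem 1 extends to it. They give no rates.

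More is known for nearest neighbor graphs. Chatterjee [6] bounds the Wasserstein distance to normality without assuming a density, but does not determine the variance. Lachièze-Rey and Peccati [13] extend his method to the Kolmogorov distance. Lachièze-Rey, Schulte and Yukich [15] obtain the rate $n^{-1/2}$ for exponentially stabilizing statistics, including statistics on manifolds. Han and Huang [10] find the limit of $\mathbb EU_n^1$ for any density on a smooth manifold, and Lim, Bobrowski and Skraba [18] prove density-free limits for scale invariant functionals on triangulable spaces.

The minimum spanning tree is harder, because one new point can remove a distant edge. Kesten and Lee [12] and Lee [16] prove central limit theorems for uniform samples. Non-uniform Lebesgue densities are treated, under regularity conditions, by Lee [17] and, for general stabilizing functionals, by Trinh [22]. Chatterjee and Sen [7] relate rates of convergence to two-arm events in percolation. For the length of the tree on a homogeneous Poisson process, their rate is polynomial when $d=2$ and logarithmic when $d\ge3$; see also [14].

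Here we prove a nearly optimal rate for $M_n$, in every dimension and for every atomless distribution under which the variance has its natural order. We then identify the limiting constants of all three statistics for every rectifiable distribution, with no condition of compactness, boundedness or continuity. The main tool is a Bessel-type inequality for the regions in which a new point alters the tree (Lemma 3).

Section 2 defines the statistics and collects elementary facts. Section 3 states and proves the results.

## 2. Graph theoretical statistics

Let $\mu$ be a Borel probability measure on $\mathbb R^d$ without atoms, and let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from $\mu$. We write $\mathcal X\cup x$ for $\mathcal X\cup\{x\}$, and $B_r$ for the closed ball of radius $r$ about the origin. Positive integers $j,k$ are fixed, and $C$ denotes constants depending only on $d,j,k$.

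An edge $uv$ is a pair of distinct points. Edges are ordered by length, with ties broken lexicographically, and $\prec$ denotes this strict total order. Let $\mathcal X$ be locally finite. The $k$ nearest neighbors of $v\in\mathcal X$ are the other ends of the first $k$ edges at $v$. The undirected graph joining each point to its $k$ nearest neighbors is $G_k(\mathcal X)$, and $c_k(v,\mathcal X)$ counts the points having $v$ among their $k$ nearest neighbors.

Let $T(\mathcal X)$ consist of the edges $uv$ of $\mathcal X$ whose ends are joined by no finite path in $\mathcal X$ of edges preceding $uv$. For finite $\mathcal X$ this is the minimum spanning tree.

Each statistic has the form
$$S_n=n^{-1}F(\mathcal X_n),\qquad F(\mathcal X)=\sum_{v\in\mathcal X}\xi(v,\mathcal X),$$
where the score $\xi(v,\mathcal X)$ is

- $\binom{c_k(v,\mathcal X)}2$ for $U_n^k$;
- the number of other points within $j$ steps of $v$ in $G_k(\mathcal X)$ for $\bar r_{j,k}$;
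- the squared degree of $v$ in $T(\mathcal X)$ for $M_n$.

The add-one cost is $D_xF(\mathcal X)=F(\mathcal X\cup x)-F(\mathcal X)$.

We use the classical cone argument. Partition $\mathbb R^d\setminus\{0\}$ into $\gamma=\gamma(d)$ Borel cones, within each of which all angles are less than $\pi/3$. If $z,z'$ lie in the same cone with apex $x$, then
$$xz\prec xz'\quad\Longrightarrow\quad zz'\prec xz'.\tag{1}$$
Hence a tree edge at $x$ precedes all other edges from $x$ into its cone, and degrees in $T$ are at most $\gamma$. Similarly $c_k\le\gamma k$. All three scores are therefore bounded.

The definition of $T$ gives
$$e\subset\mathcal Y\subset\mathcal X,\quad e\in T(\mathcal X)\quad\Longrightarrow\quad e\in T(\mathcal Y).\tag{2}$$
Thus inserting $x$ into a finite nonempty set adds to the tree a set $E_x^+$ of edges at $x$ and deletes a set $E_x^-$, where $|E_x^-|=|E_x^+|-1<\gamma$.

The *sides* of $e=uv\in T(\mathcal X)$ are the components $K_u,K_v$ of $u,v$ in the graph on $\mathcal X$ formed by all edges preceding $e$. Put
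$$\Lambda_u=\{x:\ xz\prec e\text{ for some }z\in K_u\},\qquad O_e=\Lambda_u\cap\Lambda_v.$$
Let $K_e$ be a side of least cardinality, and let $\Lambda_e$ be the corresponding set $\Lambda_u$ or $\Lambda_v$.

**Lemma 1.** *Let $\mathcal X$ have at most $n$ points, and let $x\notin\mathcal X$.*

*(a) Inserting $x$ deletes $e\in T(\mathcal X)$ if and only if $x\in O_e$.*

*(b) The point $x$ lies in at most $\gamma(1+\log_2n)$ of the sets $\Lambda_e$.*

*(c) If $L$ is a power of $2$, all but at most $2n/L$ edges of $T(\mathcal X)$ belong to $G_L(\mathcal X)$.*

**Proof.** A simple path from $u$ to $v$ in $\mathcal X\cup x$, made of edges preceding $e$, must enter $x$ from $K_u$ and leave it into $K_v$. Such a path exists exactly when $x\in O_e$. This proves (a).

If $e\prec f$ and $K_e$ meets $K_f$, then $K_f$ contains both sides of $e$, so $|K_f|\ge2|K_e|$. For each $i$, the sets $K_e$ with $2^i\le|K_e|<2^{i+1}$ are therefore disjoint. Suppose that $x\in\Lambda_e\cap\Lambda_f$ for two such edges, with witnesses $z\in K_e$ and $z'\in K_f$ in the same cone at $x$. If, say, $xz\prec xz'$, then (1) gives $zz'\prec f$. Thus $z\in K_f$, a contradiction. This proves (b).

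Disjointness also shows that at most $2n/L$ edges have $|K_e|\ge L$. Every tree edge $e$ is among the first $|K_e|$ edges at its end in $K_e$, and (c) follows. □

## 3. Limit theory for the three statistics

### 3.1. Statement of results

Put $L_n=1$ when $S_n$ is $U_n^k$ or $\bar r_{j,k}$, and $L_n=\log^3n$ when $S_n=M_n$. With $\Phi$ the standard normal distribution function, write
$$d_K(V)=\sup_{z\in\mathbb R}\left|P\left[\frac{V-\mathbb EV}{\sqrt{\operatorname{Var}V}}\le z\right]-\Phi(z)\right|.$$

**Theorem 1.** *Let $\mu$ be any atomless probability measure on $\mathbb R^d$. If $n\ge3$ and $s_n^2:=\operatorname{Var}(nS_n)>0$, then*
$$d_K(S_n)\le C\left(\frac{L_n\sqrt n}{s_n^2}+\frac n{s_n^3}\right),\tag{3}$$
*where $C$ depends only on $d,j,k$.*

For $1\le m\le d$, call $\mu$ *$m$-rectifiable* if it is carried by countably many $m$-dimensional $C^1$ submanifolds and is absolutely continuous with respect to $m$-dimensional Hausdorff measure.

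Let $\mathcal H$ be a rate one Poisson process on $\mathbb R^m$. Obtain $\mathcal H^t$ by retaining each point of $\mathcal H$ independently with probability $t$ and adding an independent Poisson process of rate $1-t$. Define
$$\Delta(\mathcal H)=\xi(0,\mathcal H\cup0)+\sum_{v\in\mathcal H}\big[\xi(v,\mathcal H\cup0)-\xi(v,\mathcal H)\big].$$
We shall see that the sum has a bounded number of nonzero terms. Put
$$a(m)=\mathbb E\,\xi(0,\mathcal H\cup0),\qquad \sigma^2(m)=\int_0^1\operatorname{Cov}\big(\Delta(\mathcal H),\Delta(\mathcal H^t)\big)\,dt.\tag{4}$$

**Theorem 2.** *Let $\mu$ be $m$-rectifiable, and let $S_n$ be any of the three statistics. Then $S_n\to a(m)$ almost surely and in $L^2$, and*
$$n\operatorname{Var}S_n\to\sigma^2(m),\qquad \sqrt n\,(S_n-\mathbb ES_n)\xrightarrow{\mathcal D}N(0,\sigma^2(m)).$$
*Except when $S_n=M_n$ and $m=1$, we have $\sigma^2(m)>0$ and $d_K(S_n)=O(L_n/\sqrt n)$.*

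**Remarks.** (i) Every distribution allowed in Theorem 1 of [4] is rectifiable. Theorem 2 therefore gives the law of large numbers, variance asymptotics and central limit theorem conjectured there for $M_n$, with the same constants as for the cube. Our expression for the variance is (4). We do not address whether the integrals (15) and (16) of [4] converge for the tree.

(ii) The variable $nS_n$ is integer valued with variance $O(n)$, so it has an atom of mass at least of order $n^{-1/2}$. The rate in Theorem 2 is thus optimal, apart from the factor $\log^3n$ for $M_n$.

(iii) Some dependence on $s_n$ in (3) is necessary, since $M_n$ is deterministic for data on a line.

(iv) For the two nearest neighbor statistics, (3) is within reach of the methods of [6,13]. The substance of Theorem 1 is the case of $M_n$.

### 3.2. A general normal approximation bound

In this subsection $F$ is any measurable function of finite sets with $|D_xF|\le b$. Let $X,Y_1,\dots,Y_{n-1},Y_1',\dots,Y_{n-1}'$ be independent with law $\mu$. Put
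$$\mathcal Y=\{Y_1,\dots,Y_{n-1}\},\qquad \mathcal Y^i=\{Y_1,\dots,Y_{i-1},Y_i',\dots,Y_{n-1}'\},\quad 1\le i\le n.$$
Define $q(y,\mathcal X)=\mu\{x:D_xD_yF(\mathcal X)\ne0\}$ and
$$Q_n=\sum_{l=1}^{n-1}\mathbb E\Big[\Big(\mathbb E\big[q(Y_l,\mathcal Y\setminus Y_l)\mid Y_1,\dots,Y_l\big]\Big)^2\Big].$$

The next result is a variant of the bounds in [6,13], proved through a Stein coupling in the sense of Chen and Röllin [9]. The conditional expectation inside the square is essential for the tree. Trauthwein [21] uses conditional expectations similarly for Poisson functionals.

**Theorem 3.** *Let $s^2=\operatorname{Var}F(\mathcal X_n)$. Then*
$$\left|\frac{s^2}n-\frac1n\sum_{i=1}^n\operatorname{Cov}\big(D_XF(\mathcal Y),D_XF(\mathcal Y^i)\big)\right|\le4b^2Q_n.\tag{5}$$
*If $s>0$, then, for an absolute constant $C_0$,*
$$d_K(F(\mathcal X_n))\le C_0\left(\frac{nb^2\sqrt{Q_n}}{s^2}+\frac{nb^3}{s^3}\right).\tag{6}$$

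**Proof.** Let $g_i(x)=\mathbb E[D_xF(\mathcal Y)\mid Y_1,\dots,Y_{i-1}]$ and $\bar g_i=g_i-\int g_i\,d\mu$. If the points of $\mathcal Y\cup X$ are revealed in the order $Y_1,\dots,Y_{i-1},X,Y_i,\dots,Y_{n-1}$, the $i$th martingale difference of $F(\mathcal Y\cup X)$ is $\bar g_i(X)$. It has mean zero given $\mathcal Y$. Expanding $F(\mathcal X_n)$ in martingale differences and relabeling each term, we get, for Lipschitz $\psi$,
$$\operatorname{Cov}\big(F(\mathcal X_n),\psi(F(\mathcal X_n))\big)=\sum_{i=1}^n\mathbb E\Big[\bar g_i(X)\big\{\psi(F(\mathcal Y\cup X))-\psi(F(\mathcal Y))\big\}\Big].\tag{7}$$

Let $\tau_i$ be the covariance under $\mu$ of the functions $x\mapsto D_xF(\mathcal Y)$ and $x\mapsto D_xF(\mathcal Y^i)$. Then
$$\mathbb E[\tau_i\mid\mathcal Y]=\mathbb E[\bar g_i(X)D_XF(\mathcal Y)\mid\mathcal Y],$$
where conditioning on $\mathcal Y$ means conditioning on the labeled sample. Taking $\psi$ to be the identity gives $s^2=\sum_i\mathbb E\tau_i$.

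Deleting the $l$th point of both $\mathcal Y$ and $\mathcal Y^i$ turns $\tau_i$ into a variable $\tau_i^{(l)}$ that does not involve $(Y_l,Y_l')$. Writing $Y_l^i$ for the $l$th point of $\mathcal Y^i$, we have
$$|\tau_i-\tau_i^{(l)}|\le4b^2\big[q(Y_l,\mathcal Y\setminus Y_l)+q(Y_l^i,\mathcal Y^i\setminus Y_l^i)\big].$$
Reveal the pairs $(Y_l,Y_l')$ in order. The $l$th martingale difference of $\tau_i$ equals that of $\tau_i-\tau_i^{(l)}$. Its $L^2$ norm is therefore at most that of the conditional expectation of $\tau_i-\tau_i^{(l)}$ given the first $l$ pairs. Hence
$$\operatorname{Var}\tau_i\le64b^4Q_n.\tag{8}$$
The same argument gives $\operatorname{Var}\int D_xF(\mathcal Y)\,\mu(dx)\le4b^2Q_n$. The $i$th covariance in (5) equals $\mathbb E\tau_i$ plus the covariance of two such integrals, and (5) follows.

For (6), put
$$W=\frac{F(\mathcal Y\cup X)-\mathbb EF(\mathcal X_n)}s,\qquad W'=W-\frac{D_XF(\mathcal Y)}s,\qquad V=\frac1s\sum_i\bar g_i(X).$$
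Let $\delta=b/s$ and $\Theta=\mathbb E[V(W-W')\mid\mathcal Y]$. Then $W'$ is a function of $\mathcal Y$, and
$$|W-W'|\le\delta,\qquad |V|\le2n\delta,\qquad \mathbb E\Theta=1,\qquad \sqrt{\operatorname{Var}\Theta}\le8nb^2\sqrt{Q_n}/s^2.$$
In particular $2n\delta^2\ge1$, so $\lambda:=8n\delta^3\ge4\delta$. We may assume $\lambda\le1$.

Let $h$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\lambda,\infty)$, and be linear in between. Since $h$ is an average of indicators of half-lines, the Stein equation $f'(w)-wf(w)=h(w)-\int h\,d\Phi$ has a solution with $|f|\le1$ and $|f'|\le1$ [8, Lemma 2.3]. For $|u|\le\delta$ it follows that
$$|f'(w+u)-f'(w)|\le\delta(|w|+1)+\frac\delta\lambda\mathbf 1\{z-\delta\le w\le z+\lambda+\delta\}.$$
By (7), $\mathbb E[Wf(W)]=\mathbb E[V(f(W)-f(W'))]$. Thus
$$\begin{aligned}\mathbb Eh(W')-\int h\,d\Phi={}&\mathbb E[f'(W')(1-\Theta)]+\mathbb E[Wf(W)-W'f(W')]\\&-\mathbb E\Big[V\int_0^{W-W'}\big(f'(W'+u)-f'(W')\big)\,du\Big].\end{aligned}$$

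Let $\varepsilon=\sup_z|P[W'\le z]-\Phi(z)|$. As $\mathbb E|W'|\le2$, the right side is bounded in absolute value by
$$\sqrt{\operatorname{Var}\Theta}+3\delta+2n\delta^2\Big(3\delta+\frac\delta\lambda(2\varepsilon+2\lambda)\Big)\le\sqrt{\operatorname{Var}\Theta}+2\lambda+\frac\varepsilon2.$$
Passing from the functions $h$ to indicators costs at most $\lambda$. Therefore $\varepsilon\le2\sqrt{\operatorname{Var}\Theta}+6\lambda$. Since $d_K(W)\le\varepsilon+\delta$, we obtain (6). □

### 3.3. Insertion of points in the minimum spanning tree

Here $F$ is the sum of squared tree degrees. For $v$ in a finite set $\mathcal X$, let $I_v=I_v(\mathcal X)$ be the set of $x\notin\mathcal X$ whose insertion adds or deletes a tree edge at $v$. By Lemma 1(a), apart from points of $\mathcal X$,
$$I_v=J_v\cup\bigcup_{e\in T(\mathcal X),\ e\ni v}O_e,\qquad J_v=J_v(\mathcal X):=\{x\notin\mathcal X:xv\in T(\mathcal X\cup x)\}.\tag{9}$$
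Each $x\notin\mathcal X$ lies in at most $\gamma$ sets $J_v$, at most $\gamma$ sets $O_e$, and at most $3\gamma$ sets $I_v$.

**Lemma 2.** *For finite nonempty $\mathcal X$ and $y\notin\mathcal X$,*
$$q(y,\mathcal X)\le\mu\big(J_y(\mathcal X\cup y)\big)+\sum_{v\in\mathcal X}\mathbf 1\{y\in I_v\}\,\mu(I_v).$$

**Proof.** Suppose that $xy\notin T(\mathcal X\cup\{x,y\})$ and that no $I_v$ contains both $x$ and $y$. It suffices to show that $D_xD_yF(\mathcal X)=0$. By (2),
$$T(\mathcal X\cup\{x,y\})\subset\big(T(\mathcal X)\setminus(E_x^-\cup E_y^-)\big)\cup E_x^+\cup E_y^+.$$
Since $E_x^-$ and $E_y^-$ are disjoint, both sides have $|\mathcal X|+1$ edges, and equality holds. The two modifications of $T(\mathcal X)$ involve disjoint sets of vertices, so their effects on $F$ add. □

The next lemma is the main estimate. It compares the number of points in a cluster with the mass explored to find them. This idea comes from the uniqueness proof of Aizenman, Kesten and Newman [1]; see Cerf [5] for a quantitative form and Hutchcroft [11] for a square-summed form. Here it is applied to all levels of the tree at once, with an arbitrary part of the configuration held fixed.

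**Lemma 3.** *Let $\mathcal X$ be the union of a deterministic finite set $\mathcal A$ and $N\ge0$ independent points with atomless law $\mu$. Let $n\ge\max(3,|\mathcal A|+N)$. For every Borel set $\Omega$,*
$$\mathbb E\sum_{v\in\mathcal X}\mu(I_v\cap\Omega)^2\le\frac{C\log^2n}{N+1}\,\mu(\Omega).\tag{10}$$

**Proof.** First take $\Omega=\mathbb R^d$. The sum is at most $3\gamma$, so we may assume $N\ge4$. By (9) and the degree bound, it suffices to treat $\sum_v\mu(J_v)^2$ and $\sum_e\mu(O_e)^2$.

*Step 1: the sets $J_v$.* Condition on $v$ and fix a cone at $v$. There are at least $N-1$ random points other than $v$. If $p$ further independent points all fall in the part of $J_v$ inside this cone, then their edges to $v$ precede those of all points of $\mathcal X$ in the cone. By exchangeability, this has probability at most $\binom{N-1+p}{p}^{-1}\le(p/N)^p$. Minkowski's inequality over the cones gives
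$$\mathbb E\,\mu(J_v)^p\le(\gamma p/N)^p.\tag{11}$$
With $p=\lceil\log n\rceil$ we obtain
$$\mathbb E\sum_v\mu(J_v)^2\le\gamma\,\mathbb E\max_v\mu(J_v)\le\gamma^2n^{1/p}p/N\le C(\log n)/N.$$

*Step 2: a single set $O_e$.* Fix an ordered pair of labeled points of $\mathcal X$. Condition on their positions $u,v$, include them in $\mathcal A$, and put $e=uv$. Replace the remaining $N'\ge N-2$ random points by a Poisson process $\Pi$ of intensity $N'\mu$. Since $P[|\Pi|=N']\ge1/(3n)$, probability bounds for $\Pi$ transfer to the original sample at the cost of a factor $3n$.

Explore the component $K_v$ of $v$ in the graph of edges preceding $e$. Take its discovered points $z$ one at a time, and reveal $\Pi$ on the part of $\{x:xz\prec e\}$ not yet revealed. Given the past, the number of Poisson points found at each step is Poisson distributed, with mean the $N'\mu$-mass just revealed. For real $\theta$,
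$$\exp\big\{\theta\cdot(\text{Poisson points found})-(\mathrm e^\theta-1)\cdot(\text{mass revealed})\big\}\tag{12}$$
is therefore a nonnegative martingale starting at $1$. At termination the count is $\eta=|K_v\cap\Pi|$ and the mass is $\alpha=N'\mu(\Lambda_v)$.

Now explore the same configuration differently. First explore $K_u$. If $v\notin K_u$, go on to explore $K_v$, and include only this second stage in (12). When $e$ is a tree edge, no point of $K_v$ lies in $\Lambda_u$. The final count is then again $\eta$, while the final mass is
$$\alpha'=N'\mu(\Lambda_v\setminus\Lambda_u)=\alpha-N'\mu(O_e).$$

Let $0<\theta\le1$ and $t=6\log n$. Apply Markov's inequality to (12), with $-\theta$ in the first exploration and $\theta$ in the second, and use $\mathrm e^{\pm\theta}-1\le\pm\theta+\theta^2$. Outside an event of probability $2\mathrm e^{-t}$, whenever $e$ is a tree edge,
$$\alpha-\eta\le\theta\alpha+t/\theta,\qquad \eta-\alpha'\le\theta\alpha'+t/\theta.$$
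Consequently $\alpha-\alpha'\le2\theta\alpha+2t/\theta$.

Suppose this holds for all $\theta\in\{1,1/2,\dots,1/n\}$. If $\alpha>t$, the choice $1/\theta=\lceil\sqrt{\alpha/t}\,\rceil\le n$ gives $(\alpha-\alpha')^2\le36t\alpha$. If $\alpha\le t$, the same inequality is trivial. Thus
$$\mu(O_e)^2\le36t\,\mu(\Lambda_v)/N'.\tag{13}$$

*Step 3: summation.* In the original sample, (13) holds for all tree edges and both their orientations, except with probability at most $n^2\cdot n\cdot3n\cdot2\mathrm e^{-t}=6n^{-2}$. Orient each edge so that $\Lambda_v=\Lambda_e$, and apply Lemma 1(b). Since $\sum_e\mu(O_e)^2\le\gamma$ always,
$$\mathbb E\sum_e\mu(O_e)^2\le\frac{36t\gamma(1+\log_2n)}{N-2}+\frac{6\gamma}{n^2}.$$
This proves (10) for $\Omega=\mathbb R^d$, for every atomless law and every $\mathcal A$.

*Step 4: general $\Omega$.* Assume $\mu(\Omega)>0$. Condition on which random points fall outside $\Omega$ and on their positions, and include them in $\mathcal A$. The other $N_\Omega$ points are independent with law $\mu(\cdot\mid\Omega)$. By the case just proved, the left side of (10) is at most
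$$C\mu(\Omega)^2\log^2n\;\mathbb E\frac1{N_\Omega+1}.$$
As $N_\Omega$ is binomial, the expectation is at most $1/((N+1)\mu(\Omega))$. □

### 3.4. Proof of Theorem 1

By Theorem 3, it suffices to prove
$$|D_xF|\le C,\qquad Q_n\le CL_n^2/n.\tag{14}$$

*The nearest neighbor statistics.* The graph $G=G_{k+2}(\mathcal X\cup\{x,y\})$ has bounded degree and contains $G_k(\mathcal X\cup\mathcal Z)$ for every $\mathcal Z\subset\{x,y\}$. Inserting $y$ creates or destroys neighbor relations only between points within $G$-distance $2$ of $y$. It therefore changes only scores within $G$-distance $j+1$ of $y$. This bounds the add-one cost, and shows that $D_xD_yF(\mathcal X)=0$ unless $x$ and $y$ are within $G$-distance $2j+2$.

Take $\mathcal X=\{X_4,\dots,X_{n+1}\}$. Jensen's inequality gives
$$Q_n\le n\,P\big[D_{X_2}D_{X_1}F(\mathcal X)\ne0,\ D_{X_3}D_{X_1}F(\mathcal X)\ne0\big].$$
On this event, $X_2$ and $X_3$ lie within distance $2j+2$ of $X_1$ in $G_{k+3}(\mathcal X_{n+1})$. At most $C$ points do so. By exchangeability the probability is at most $C/n^2$, which proves (14).

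*The tree statistic.* An insertion changes at most $3\gamma+1$ bounded scores, so $|D_xF|\le C$. Apply Lemma 2 to $q(Y_l,\mathcal Y\setminus Y_l)$. By (11) with $p=2$, its first term contributes at most $C/n$ to $Q_n$ in total.

For the second term, fix $l$ and condition on $\mathcal A=\{Y_1,\dots,Y_{l-1}\}$. The set $\mathcal Y\setminus Y_l$ then contains $N=n-1-l$ random points. With $I_v=I_v(\mathcal Y\setminus Y_l)$, put
$$h(y)=\mathbb E\Big[\sum_v\mathbf 1\{y\in I_v\}\mu(I_v)\,\Big|\,\mathcal A\Big],\qquad \beta=\mathbb E\Big[\sum_v\mu(I_v)^2\,\Big|\,\mathcal A\Big].$$
We must bound $\mathbb Eh(Y_l)^2=\mathbb E\int h^2\,d\mu$. We have $0\le h\le3\gamma$, and Lemma 3 with no fixed points gives $\mathbb E\beta\le C(\log^2n)/n$.

For $u>0$, the set $\Omega=\{h>u\}$ is determined by $\mathcal A$. The Cauchy–Schwarz inequality and Lemma 3 give
$$u\,\mu(\Omega)\le\int_\Omega h\,d\mu=\mathbb E\Big[\sum_v\mu(I_v\cap\Omega)\mu(I_v)\,\Big|\,\mathcal A\Big]\le\left(\frac{C\beta\,\mu(\Omega)\log^2n}{n-l}\right)^{1/2}.$$
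Hence $\mu\{h>u\}\le C\beta(\log^2n)/((n-l)u^2)$, and
$$\int h^2\,d\mu\le\frac1{n^2}+\int_{1/n}^{3\gamma}2u\,\mu\{h>u\}\,du\le\frac1{n^2}+\frac{C\beta\log^3n}{n-l}.$$
Taking expectations and summing over $l$,
$$Q_n\le\frac Cn+\frac{C\log^5n}n\sum_{l=1}^{n-1}\frac1{n-l}\le\frac{C\log^6n}n.$$
This proves (14) and Theorem 1. □

### 3.5. Proof of Theorem 2

We use two published results.

**(A)** If $\mu$ is $m$-rectifiable, then for $\mu$-almost every $x$ there are an $m$-dimensional subspace $P_x$ and $\kappa(x)\in(0,\infty)$ such that, as $r\downarrow0$, the measure $r^{-m}\mu(x+r\,\cdot)$ converges vaguely to $\kappa(x)$ times Lebesgue measure on $P_x$ [2, Theorem 2.83].

**(B)** Almost surely there is $R_0<\infty$ such that the sets $E^+$ and $E^-$ of tree edges added and deleted by inserting $0$ into $(\mathcal H\cap B_{R_0})\cup\mathcal A$ are the same for all finite $\mathcal A\subset\mathbb R^m\setminus B_{R_0}$. This is the stabilization theorem of Lee [16], in the form used in [19, Section 3.2]. It is immediate for $m=1$.

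Statement (B) does not cover points off the tangent plane. Steps 1 and 2 supply what is needed for them.

*Step 1: the limiting forest.* Take $\mathcal A=\mathcal H\cap(B_r\setminus B_{R_0})$ in (B) and let $r\to\infty$. This gives
$$T(\mathcal H\cup0)\setminus T(\mathcal H)=E^+,\qquad T(\mathcal H)\setminus T(\mathcal H\cup0)=E^-,\qquad |E^-|=|E^+|-1.\tag{15}$$
Thus the sum defining $\Delta$ has a bounded number of nonzero terms. For the other two scores this follows from the locality shown in Section 3.4.

We claim that, almost surely, every edge of $T(\mathcal H)$ and of $T(\mathcal H\cup0)$ has a finite side. This is clear for $m=1$, so let $m\ge2$. If both sides of $e\in E^+$ were infinite, each end of $e$ would be joined to a point outside $B_{R_0}$ by a path of shorter edges. Stop both paths at their first exit, and connect the two exit points outside $B_{R_0}$ by a finite chain $\mathcal A$ of sufficiently short steps. Then $e$ is not a tree edge for this $\mathcal A$, contrary to (B).

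By the Mecke formula, the property holds at every point of $\mathcal H$. The same formula gives it for the whole of $\mathcal H\cup z$ for almost every $z$, and stationarity gives it for $z=0$. This proves the claim.

*Step 2: absence of long edges.* Use the notation of Section 3.2, with $i=\lceil tn\rceil$ and $0<t<1$. Rescale all points by $z\mapsto n^{1/m}(z-X)$. By (A) and the Poisson limit theorem, given $X=x$, the samples
$$\{Y_l\}_{l<i},\qquad\{Y_l\}_{l\ge i},\qquad\{Y_l'\}_{l\ge i}$$
converge jointly in law, in the vague topology, to independent Poisson processes on $P_x$. Their rates are $t\kappa(x)$, $(1-t)\kappa(x)$ and $(1-t)\kappa(x)$.

Let $\rho_\ell$ be the rescaled distance from $X$ to its $\ell$th nearest neighbor in $\mathcal Y$. The convergence above shows that $\rho_\ell$ is tight for fixed $\ell$, and that $\lim_\ell\limsup_nP[\rho_\ell\le r]=0$ for fixed $r$.

Let $\Gamma$ be the union of $T$ and $G_{k+1}$ on the rescaled set $\mathcal Y\cup X$. Call a point bad if it is an end of an edge of $\Gamma$ longer than $R$. If $L>k$ is a power of $2$, Lemma 1(c) bounds the expected number of bad points by
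$$n\big(4/L+2L\,P[\rho_L>R]\big).$$
Each point is among the $\ell$ nearest neighbors of at most $\gamma\ell$ others. By exchangeability,
$$P[B_r\text{ contains a bad point}]\le P[\rho_\ell\le r]+(1+\gamma\ell)\big(4/L+2L\,P[\rho_L>R]\big).$$
Letting $n,R,L,\ell$ tend to infinity in that order, we get, for every $r$,
$$\lim_{R\to\infty}\limsup_{n\to\infty}P[B_r\text{ contains a bad point}]=0.\tag{16}$$

*Step 3: convergence of the add-one cost.* The unconditional law of the three rescaled samples converges to the mixture over $x$ of the limits above. By Skorokhod's theorem we may assume almost sure convergence. Denote the limits of $\mathcal Y$ and $\mathcal Y^i$ again by $\mathcal H$ and $\mathcal H^t$. Their interpoint distances are almost surely distinct, and the scores are then invariant under similarities. The random plane and rate therefore do not affect the law of $\xi(0,\mathcal H\cup0)$ or of $(\Delta(\mathcal H),\Delta(\mathcal H^t))$.

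In each ball of integer radius, the points of $\mathcal Y$ eventually correspond bijectively to those of $\mathcal H$ and converge to them. For a fixed pair of limit points, neighbor ranks eventually agree with their limits. So does membership in the tree: absence is certified by a finite path of shorter edges, and presence by a finite side, which exists by Step 1. Both statements hold with or without the origin.

Combine this with (16). For each integer $r$, with probability tending to one, the tree edges and the ranked $(k+1)$-neighbor relations of $\mathcal Y\cup0$ having an end in $B_r$ correspond exactly to those of $\mathcal H\cup0$. Taking $r$ large, we see that the score at $0$ converges in probability. So does $D_0F(\mathcal Y)$ for the nearest neighbor statistics, since it is determined by these relations within a bounded graph distance of $0$.

For the tree, with probability tending to one, the added edges correspond to $E^+$, and the edges corresponding to $E^-$ are deleted. Exactly $|E^+|-1$ edges are deleted, so by (15) there are no others. The degrees at the ends of all these edges converge as well.

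In all three cases, then, $D_0F(\mathcal Y)\to\Delta(\mathcal H)$ in probability. The same argument gives $D_0F(\mathcal Y^i)\to\Delta(\mathcal H^t)$.

*Step 4: the mean and variance.* Bounded convergence gives $\mathbb ES_n\to a(m)$. Since $|D_xF|\le C$, the bounded differences inequality gives
$$P[|S_n-\mathbb ES_n|>u]\le2\exp(-nu^2/C).$$
Hence $S_n\to a(m)$ almost surely and in $L^2$. By Step 3, the covariance with index $\lceil tn\rceil$ in (5) tends to the integrand in (4). Since $Q_n\to0$ by (14), bounded convergence gives $n\operatorname{Var}S_n\to\sigma^2(m)$.

*Step 5: positivity.* Give the points of $\mathcal H$ independent uniform marks, and retain those with mark at most $t$. The integrand in (4) is the variance of the conditional expectation of $\Delta(\mathcal H)$ given the retained marked points. By martingale convergence it increases to $\operatorname{Var}\Delta(\mathcal H)$ as $t\uparrow1$. It suffices to show that $\Delta$ is not almost surely constant.

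Let $\mathcal S\subset\mathbb R^m$ be a finite set whose points are at distance less than $0.1$ from the sphere $|z|=10$. Choose it so that each point of the sphere has at least $k+1$ points of $\mathcal S$ at distance less than $0.1$. Consider configurations with $\mathcal H\cap B_{20}=\mathcal S\cup\mathcal Q$, where $\mathcal Q$ lies in the interior of $B_3$. A value of $\Delta$ that is forced by $\mathcal S\cup\mathcal Q$ and its small perturbations has positive probability.

For the nearest neighbor statistics, take $|\mathcal Q|\ge k+1$. No neighbor relation joins $\mathcal Q\cup0$ to the other points, so $\Delta=D_0F(\mathcal Q)$. Call a set generic if its interpoint distances are distinct. If $\Delta$ were constant, translation and scaling would make $D_xF(\mathcal Q)$ constant over all generic $\mathcal Q\cup x$ with $|\mathcal Q|\ge k+1$. As $F$ is constant on sets of $k+1$ points, it would be constant on generic sets of $2k+2$ points.

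To see that this fails, first take two distant groups of $k+1$ points. Every $c_k$ and every reach then equals $k$. Next take the points $3,3^2,\dots,3^{2k+2}$ on a line. The last point has $c_k=0$, while the average of $c_k$ is still $k$, so $\sum\binom{c_k}2$ is larger by strict convexity. Every reach is at least $k$, and the nearest neighbor of the last point has reach at least $k+1$. Thus the total reach is larger too.

For the tree with $m\ge2$, let $u_1,u_2$ be orthonormal, and take
$$\mathcal Q=\{u_1,2u_1\}\qquad\text{or}\qquad\mathcal Q=\{u_1,2u_1,u_1+u_2\}.$$
The set $\mathcal S$ is connected by steps shorter than $0.2$. Every $z\in\mathcal H\setminus\mathcal Q$ is therefore joined to $0$ and to $u_1$, through $\mathcal S$ and $2u_1$, by steps of length at most $\max(8.1,|z|-9.9)<|z|-1$. So no tree edge at $0$ or $u_1$ leaves $\mathcal Q\cup0$.

The origin is thus inserted as a leaf attached to $u_1$. The degree of $u_1$ rises from $1$ to $2$ in the first case, and from $2$ to $3$ in the second. Hence $\Delta$ takes both values $4$ and $6$ with positive probability.

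In all these cases $s_n^2\sim n\sigma^2(m)$ with $\sigma^2(m)>0$, and Theorem 1 gives the rate and the central limit theorem. For the tree with $m=1$ we have $\Delta=4$ almost surely. Then $\sigma^2(1)=0$, and the degenerate limit follows from Step 4. □

### 3.6. Consequence for dimension identification

Let $\mathcal D\subset\{2,\dots,d\}$ be a set of candidate dimensions. As in [4], we assume that the constants $a(i)$, $i\in\mathcal D$, are distinct; this assumption is not proved here. Let $\tilde a_i$ and $\tilde\sigma_i^2$ be calibration estimates converging almost surely to $a(i)$ and $\sigma^2(i)$ as $n\to\infty$. Let $\tilde f_i$ be the normal density with mean $\tilde a_i$ and variance $\tilde\sigma_i^2/n$. The estimator $\tilde m$ of [4] is the integer nearest to
$$\sum_{i\in\mathcal D}i\,\tilde f_i(S_n)\Big/\sum_{i\in\mathcal D}\tilde f_i(S_n).$$

**Corollary 4.** *Under these assumptions, let $\mu$ be $m$-rectifiable with $m\in\mathcal D$. For each of the three statistics, almost surely $\tilde m=m$ for all large $n$.*

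**Proof.** We follow the argument for Theorem 4 of [4]. By Theorem 2, for $i\ne m$,
$$\frac1n\log\frac{\tilde f_i(S_n)}{\tilde f_m(S_n)}\longrightarrow-\frac{(a(m)-a(i))^2}{2\sigma^2(i)}<0\qquad\text{almost surely}.$$
The weighted average therefore converges to $m$. □
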